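# A Short Proof of the Greedy Bound for Maximum Transportation with Permutable Supply Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Arkin, Hassin, Rubinstein, and Sviridenko that their greedy algorithm is a $\frac12$-approximation for capacitated star packing in complete bipartite graphs with non-negative weights, and hence for maximum transportation with permutable supply vector.

**Key Words.** Transportation problem, Star packing, Greedy algorithm, Approximation algorithm

## 1. Introduction.

In the MAXIMUM TRANSPORTATION PROBLEM WITH PERMUTABLE SUPPLY VECTOR (TPS) we are given a complete bipartite graph $G=(V_1,V_2,E)$ with $|V_1|=p$, and weights $w\colon E\to\mathbb R_+$. We are also given integer *supplies* $c_1\ge\cdots\ge c_p\ge0$ and integer *demands* $b_x\ge0$, $x\in V_2$, with equal totals. A solution places one supply at each vertex of $V_1$ and ships the supplies so as to meet the demands. A unit shipped from $v$ to $x$ earns $w_{vx}$, and the total profit is to be maximized.

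When all demands equal 1, the problem is called MAXIMUM CAPACITATED STAR PACKING IN BIPARTITE GRAPHS. Here $|V_2|=\sum_i c_i$, and a solution consists of $p$ vertex-disjoint *stars* with *centers* in $V_1$ and *leaves* in $V_2$. The $i$th star has *size* (number of edges) $c_i$.

*Previous Work.* Meusel and Burkard [8] and Hujter, Klinz, and Woeginger [6] proved strong NP-hardness results for the minimization version of TPS. Arkin, Hassin, Rubinstein, and Sviridenko [1] introduced a greedy algorithm, GR, for the maximization version and proved that its approximation ratio is $\frac12$ [1, Theorem 1]. Their proof defines a residual instance after every step. It converts an optimal solution of each instance into a feasible solution of the next by deleting, shortening, and relocating stars. It then estimates the effect of the changed weights and sums the losses. We know of no other proof of this theorem.

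Our proof begins by splitting the weight of an edge into a price and a surplus, which is a standard device. It is implicit in the greedy analysis of Fisher, Nemhauser, and Wolsey [5], and it is used for online assignment with free disposal by Feldman et al. [4] and for online matching by Eden et al. [3]. Cohen, Katzir, and Raz [2] use similarly modified weights for generalized assignment. In [2]–[4] every capacity is tied to its vertex. The additional difficulty in TPS is that the greedy and optimal solutions may place different capacities at the same vertex. Comparing two solutions above each threshold is also a classical idea; see Korte and Hausmann [7].

*Our Results.* We reprove the following results of [1], for non-negative weights:

- GR is a $\frac12$-approximation algorithm for star packing in complete bipartite graphs, however ties are broken, and the constant is tight.
- The same guarantee holds, in polynomial time, for TPS with arbitrary integer demands.

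The proof of the bound uses one set of prices and one optimal solution, which is never modified. It needs no residual instances, exchanges, or induction, and it relies on no outside result. Observations (a) and (b) below correspond to the two comparisons of average edge weights in [1]. The new step is a count over runs of consecutive greedy steps, which replaces the exchange argument.

## 2. Greedy Star Packing in Bipartite Graphs.

Figure 1 states algorithm GR of [1] in terms of prices. The *price* $\pi(x)$ of $x\in V_2$ is the weight of the edge currently attached to $x$, or 0 if there is none. The *modified weight* of an edge $(v,x)$ is $w_{vx}-\pi(x)$. A star may lose leaves to later stars, so the output is a partial solution. A *completion* distributes the unattached vertices of $V_2$ so that the star centered at $v_i$ has size $c_i$ for every $i$.

> *GR*
>
> **input** $(G,w)$ and integers $c_1\ge\cdots\ge c_p\ge0$ with $\sum_i c_i=|V_2|$.
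>
> **begin**
>
> &emsp;$\pi(x):=0$ for all $x\in V_2$.
>
> &emsp;**for** $i=1,\dots,p$ (Step $i$)
>
> &emsp;&emsp;Choose $v_i\in V_1\setminus\{v_1,\dots,v_{i-1}\}$ and $X_i\subseteq V_2$, $|X_i|=c_i$, to maximize $g_i:=\sum_{x\in X_i}\bigl(w_{v_ix}-\pi(x)\bigr)$.
>
> &emsp;&emsp;Attach each $x\in X_i$ to $v_i$, discarding its old edge, and set $\pi(x):=w_{v_ix}$.
>
> &emsp;**return** the stars centered at $v_1,\dots,v_p$.
>
> **end** *GR*

**Fig. 1.** The greedy algorithm, written with prices.

**THEOREM 1** [1]. *For non-negative weights, every completion $APX$ of the output of GR has weight at least $w(OPT)/2$, where $OPT$ is an optimal star packing. The constant $\frac12$ cannot be increased.*

PROOF. At the start of Step $i$ at least $c_i$ vertices of $V_2$ are unattached, and their edges to $v_i$ have non-negative modified weight. GR takes the $c_i$ edges at $v_i$ of largest modified weight, so it takes no negative one. Thus prices never decrease, and Step $i$ raises their sum by $g_i\ge0$.

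From now on $\pi$ denotes the *final* prices. The partial solution has weight
$$W=\sum_{x\in V_2}\pi(x)=\sum_{i=1}^p g_i,$$
and $w(APX)\ge W$. Define the *surplus* of an edge by $s_{vx}=w_{vx}-\pi(x)$. It is at most the modified weight of that edge in any step. Since $OPT$ has exactly one edge at each $x\in V_2$, we have $w(OPT)=W+s(OPT)$. It therefore suffices to prove
$$s(OPT)\le\sum_{i=1}^p g_i. \tag{1}$$

Let $O_1,\dots,O_p$ be the stars of $OPT$, with $|O_k|=c_k$, and fix $t>0$. Call Step $i$ *high* if $g_i\ge tc_i$, and call a non-empty star $O_k$ *high* if $s(O_k)\ge tc_k$. If $O_k$ is high and its center is $v_j$, then:

(a) *Step $j$ is high.* Some edge of $O_k$ has surplus at least $t$. Step $j$ did not take this edge, since otherwise the price of its leaf would have reached its weight. Hence each of the $c_j$ edges that Step $j$ did take had modified weight at least $t$.

(b) *Step $i$ is high whenever $k\le i<j$.* In Step $i$ the center $v_j$ was still available, and $c_i\le c_k$. The $c_i$ edges of $O_k$ of largest surplus therefore formed a candidate star of modified weight at least $tc_i$.

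Divide the high steps into maximal runs of consecutive steps. By (a), every high star has its center in some run. Consider a run $l,\dots,r$. A high star $O_k$ centered at one of $v_l,\dots,v_r$ has $k\ge l$, for otherwise (b) would make Step $l-1$ high. There are at most $r-l+1$ such stars, and their indices are distinct. As $c_1\ge\cdots\ge c_p\ge 0$, their total size is at most $c_l+\cdots+c_r$. Adding over the runs gives
$$\sum_{k:\ O_k\text{ is high}}c_k\ \le\sum_{i:\ \text{Step }i\text{ is high}}c_i. \tag{2}$$
Now integrate (2) over $t>0$. Star $O_k$ contributes $\max\{s(O_k),0\}$ on the left, and Step $i$ contributes $g_i$ on the right. This proves (1).

For tightness we use the example of [1], perturbed so that ties do not matter. Let $V_1=\{u,v\}$, let $|V_2|=c+1$, and let the sizes be $(c,1)$. One edge $(u,z)$ has weight $c+1$, the other edges at $u$ have weight 0, and all edges at $v$ have weight 1. GR gains $c+1$ at $u$ and then 1 at $v$, and completion adds no weight, so $w(APX)=c+2$. Attaching $z$ to $u$ and all other leaves to $v$ gives weight $2c+1$. The ratio $(c+2)/(2c+1)$ tends to $\frac12$ as $c\to\infty$. □

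## 3. Transportation with General Demands.

As in [1], we pass to TPS by copying the demand vertices and storing the copies implicitly.

**COROLLARY 2** [1]. *TPS with non-negative weights has a polynomial time $\frac12$-approximation algorithm, even when the integer supplies and demands are given in binary.*

PROOF. Replace each $x\in V_2$ by $b_x$ copies. Integral flows correspond to star packings of the same weight, and a transportation problem with integer supplies and demands has an integral optimal flow. Hence Theorem 1 gives the ratio.

To run GR, group together the copies of a vertex that are attached to the same center, or to none, and record the number of copies in each group. Members of a group have equal prices. A best star at a given center is found by sorting the groups by modified weight and taking them in order until $c_i$ copies are collected. Each step thus splits at most one group, so there are never more than $N=|V_2|+p$ groups. The $p$ steps take $O(p^2N\log N)$ arithmetic operations and comparisons in total.

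To complete the solution, repeatedly ship as much as possible from a center with unused supply to a vertex with unmet demand. Each shipment exhausts one of the two, so at most $N$ shipments are needed. □
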